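\documentclass[reprint,amsmath,amssymb,aps,onecolumn]{revtex4-1}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbf{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\tr}{^{\rm T}}
\newcommand{\ep}{\epsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Var}{\operatorname{Var}}

\begin{document}

\title{Delocalizing Investment Concentration in Long-Only Gaussian Portfolios,\\ with Replica Symmetry Breaking in the Many-Scenario Limit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study portfolios of $N$ assets with a fixed budget, a fixed investment concentration $\tau$, and no short selling. For $\tau>2$, a uniformly chosen portfolio is known to be localized: a single asset carries the excess concentration $\tau-2$. We weight the portfolios by their investment risk at a rescaled inverse temperature $\beta$, the risk being computed from $p$ independent standard Gaussian scenarios with $p/N\to\alpha\in(1,\infty]$. We prove that every $\beta\ne0$ destroys the localization. As $\beta\to0$, carrying nearly all of the excess takes $N\exp[-(1+o(1))/(2(\tau-1)\beta^2)]$ assets. For $\alpha=\infty$ and $\beta\to0$, we show that the excess forms a Pareto tail of exponent two with an explicit profile, and that the Parisi order parameter is $\exp[-(1+o(1))/(4q\beta^2)]$ at each overlap $q\in(1,\tau-1)$. The number of steps of replica symmetry breaking therefore diverges at high temperature. For $\alpha=\infty$ and $2<\tau<\pi$, we also prove that replica symmetry holds at low temperature, so the system freezes on heating.
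\end{abstract}
\maketitle

\section{Introduction}

The risk in the mean-variance model \cite{Markowitz} is estimated from data, so portfolio optimization is a problem with quenched disorder. Galluccio et al.\ \cite{Galluccio} related nonconvex trading constraints to spin glasses, and Ciliberti and M\'ezard \cite{Ciliberti} used replica analysis to compute minimal risks. Shinzato \cite{Shinzato1} computed the minimal risk at a fixed investment concentration. He then treated the dual problem \cite{Shinzato2}, obtaining the range of the concentration at a fixed risk from a partition function whose inverse temperature takes both signs. Tada et al.\ \cite{Tada} recovered these results with random matrices. Reference \cite{Shinzato2} aims to describe the set of feasible portfolios, contrasts the quenched and annealed systems, and leaves the regulation of short selling for future work. Under a ban on short selling, Kondor et al.\ \cite{Kondor} gave a replica solution of the convex minimum-variance problem, and Garnier-Brun et al.\ \cite{Garnier} found exponentially many solutions in a one-factor market.

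When short selling is banned and the concentration $\tau$ is fixed, the portfolios form the intersection of a simplex and a sphere. Chatterjee \cite{Chatterjee} proved that the uniform measure on this set has a phase transition at $\tau=2$, beyond which one coordinate carries the whole excess $\tau-2$. This is a basic model of constraint-driven condensation \cite{Szavits}, and it also describes localization in the discrete nonlinear Schr\"odinger equation \cite{Gradenigo}. The expected risk is constant on the set. Hence the annealed system predicts that a typical concentrated portfolio holds one enormous position, whatever the investor's attitude to risk.

We prove that this prediction fails in the quenched Gaussian system as soon as risk receives any weight, and we identify what replaces the condensate when the weight is small. The disappearance of the condensate resembles the rounding of transitions by disorder \cite{ImryMa,AW}. When the scenarios greatly outnumber the assets, the resulting phase is glassy at arbitrarily high temperature. In the Sherrington--Kirkpatrick model the number of steps of replica symmetry breaking diverges as the temperature tends to zero \cite{ACZ}; here it diverges as the temperature tends to infinity. For $2<\tau<\pi$ we obtain a proof of inverse freezing, a phenomenon found by replica calculations in other models \cite{CL}. To our knowledge, these properties of long-only portfolios have not been derived before, even heuristically.

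Section \ref{sec2} gives the model and the results. Section \ref{sec3} treats every scenario ratio above one by modifying portfolios directly. Section \ref{sec4} treats the many-scenario limit through a variational formula, which is derived in the Appendix. Section \ref{sec5} concludes and lists what remains unproved.

\section{Model Setting\label{sec2}}

Let $G$ be the $N\times p$ matrix of centered return rates, with independent standard Gaussian entries and rows $x_1,\dots,x_N$. We assume that $p/N\to\alpha\in(1,\infty]$. For $u,v\in\R^N$ we write $\ip uv=u\cdot v/N$, $|u|^2=\ip uu$, and $|u|_1=\sum_i|u_i|/N$. The symbol $\|\cdot\|$ denotes the ordinary Euclidean or operator norm, and $e=(1,\dots,1)\tr$. For $\tau>1$, the long-only portfolios with budget $N$ and concentration $\tau$ form the set
\begin{equation}
\Sigma=\{w\in\R_+^N:\ |w|_1=1,\ |w|^2=\tau\},
\end{equation}
which carries the $(N-2)$-dimensional surface measure $\sigma$. On $\Sigma$, the investment risk $\|G\tr w\|^2/(2N)$ equals $p\tau/2+\sqrt{p/N}\,H(w)$, where
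\begin{equation}
H(w)=\tfrac12w\tr Aw,\qquad A=\frac{GG\tr-pI}{\sqrt{Np}}.
\end{equation}
For $\beta\in\R$ and $\mathcal E\subset\Sigma$, put
\begin{equation}
Z(\mathcal E)=\int_{\mathcal E}e^{\beta H}d\sigma,\qquad Z=Z(\Sigma).
\end{equation}
Negative $\beta$ favors low risk, and positive $\beta$ favors high risk. A property holds \emph{typically} if, for some $c>0$, the set $\mathcal E$ on which it fails satisfies $Z(\mathcal E)\le e^{-cN}Z$ with probability tending to one as $N\to\infty$.

The concentration carried by positions larger than $t$ is
\begin{equation}
Q_t(w)=\frac1N\sum_iw_i^2\,1\{w_i>t\}.
\end{equation}
For $\beta=0$ and $\tau>2$, Chatterjee's theorem gives $\max_iw_i^2/N\to\tau-2$ in probability.

\begin{theorem}\label{th1}
Let $\alpha\in(1,\infty]$, $\tau>1$, and $\beta\ne0$. For every $\mu>0$ there is a $t$, independent of $N$, such that typically $Q_t\le\mu$. In particular, typically $\max_iw_i^2\le\mu N$.
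\end{theorem}

To describe where the excess goes, define for $q>0$
\begin{equation}
t_q=\exp\Big(\frac1{4q\beta^2}\Big),\qquad \bar Q(q)=\min\{(q-1)_+,\ \tau-2\}.
\end{equation}

\begin{theorem}\label{th2}
Let $\alpha\in(1,\infty]$, $\tau>2$, and $q,\ep>0$. For all sufficiently small $\beta\neq0$, typically $Q_{t_q}\le\bar Q(q)+\ep$. If $q>\tau-1$, then typically also $Q_{t_q}\ge\bar Q(q)-\ep$.
\end{theorem}

We next define the Parisi functional. A \emph{trial variable} is a square-integrable $w\ge0$ on a space with a filtration $(\F_s)_{0\le s\le\tau}$ satisfying the usual conditions and an $(\F_s)$-Brownian motion $B$. We require the conditional differential entropy $h(w|\F_\tau)$ to be finite. The variable is \emph{normalized} if $Ew=1$ and $Ew^2=\tau$. Let $M_s=E[w|\F_s]$ and $\chi(s)=E(w-M_s)^2$. For $k,\lambda\in\R$ and a distribution function $\zeta$ on $[0,\tau]$, set
\begin{align}
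\mathcal L(w)&=h(w|\F_\tau)+\beta E[wB_\tau]+k(1-Ew)+\lambda(\tau-Ew^2)+\frac{\beta^2}2\int_0^\tau\zeta(s)\,(\tau-s-\chi(s))\,ds,\label{L}\\
V(w)&=h(w|\F_\tau)+\beta E[wB_\tau]+\frac{\beta^2}2\min_{0\le q\le\tau}\int_q^\tau(\tau-s-\chi(s))\,ds,\label{V}
\end{align}
and let $\mathcal P(k,\lambda,\zeta)=\sup_w\mathcal L(w)$, the supremum being over all trial variables. The Appendix identifies $\mathcal P$ with the usual Parisi functional. It also deduces the following statement from Theorem \ref{th1} and Panchenko's formula for bounded spins \cite{Panchenko}. The form (\ref{V}) follows an idea of Mourrat \cite{Mourrat}.

\begin{proposition}\label{pr}
Let $\alpha=\infty$, $\tau>1$, and $\beta\ne0$. Then, in probability,
\begin{equation}
\frac1N\log Z\to\phi=\min\mathcal P=\sup\{V(w):w\text{ normalized}\}.
\end{equation}
For a bounded Lipschitz function $f$ and $a\in\R$, the following are equivalent: (i) for every $\ep>0$, typically $N^{-1}\sum_if(w_i)\le a+\ep$; (ii) $\limsup Ef(w)\le a$ along every normalized maximizing sequence of $V$.
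\end{proposition}

We call the system \emph{replica symmetric} if $\mathcal P$ has a minimizer with $\zeta=1_{[q,\tau]}$ for some $q$.

\begin{theorem}\label{th3}
Let $\tau>2$.

(a) Let $q,\ep>0$. For every sufficiently small $\beta\ne0$ there is a finite $\alpha_0=\alpha_0(\beta,\tau,q,\ep)$ such that, for $\alpha\in[\alpha_0,\infty]$, typically $|Q_{t_q}-\bar Q(q)|\le\ep$.

(b) For any choice of minimizers $(k,\lambda,\zeta)$ of $\mathcal P$, which describe the case $\alpha=\infty$,
\begin{equation}
\lim_{\beta\to0}\beta^2\log\zeta(q)=-\frac1{4q}\qquad(1<q<\tau-1).\label{zeta}
\end{equation}
\end{theorem}

\begin{theorem}\label{th4}
Let $\alpha=\infty$. The system is replica symmetric if $1<\tau<2$ and $\beta\neq0$ is sufficiently small. It is also replica symmetric if $1<\tau<\pi$ and $|\beta|$ is sufficiently large.
\end{theorem}

We add four remarks. First, let $n_\ep$ be the least number of assets that together carry concentration $\tau-2-\ep$, with $\ep$ small. At most $\tau N/t^2$ positions exceed $t$, and any $n$ assets carry at most $Q_t+nt^2/N$. Theorem \ref{th2} therefore gives, typically, $\ep\,t_{\tau-1-3\ep}^{-2}\le n_\ep/N\le\tau\,t_{\tau-1+\ep}^{-2}$. Thus
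\begin{equation}
n_\ep=N\exp\Big(-\frac{1+o(1)}{2(\tau-1)\beta^2}\Big)
\end{equation}
as $\beta\to0$ and then $\ep\to0$, for every $\alpha>1$.

Second, Theorem \ref{th3}(a) says that the excess concentration is uniformly distributed over $[1,\tau-1]$ in the variable $1/(4\beta^2\log w_i)$. In particular, for $t=t_q$ with $1<q<\tau-1$, the fraction of positions above $t$ is $t^{-2+o(1)}$.

Third, the limit in Eq.~(\ref{zeta}) is strictly increasing in $q$. Hence the support of $d\zeta$ becomes dense in $[1,\tau-1]$ as $\beta\to0$, and no fixed number of steps of replica symmetry breaking is exact for small $\beta$. Theorem \ref{th4} shows that the threshold $\tau=2$ is sharp, and that cooling restores replica symmetry when $2<\tau<\pi$.

Fourth, a typical property survives conditioning on any set of Gibbs mass $e^{-o(N)}$. It therefore holds for the uniform measure on any shell $\{w\in\Sigma:|H(w)-H_0|\le o(N)\}$ of such mass. These shells are the long-only analogues, at fixed concentration, of the feasible subsets of Ref.~\cite{Shinzato2}.

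\section{Direct analysis\label{sec3}}

The mechanism behind Theorems \ref{th1} and \ref{th2} is as follows. Spreading concentration $\kappa$ over $\delta N$ assets uses budget $\sqrt{\kappa\delta}$ per asset. Choosing those assets well changes the risk per asset by an amount of order $\sqrt{\kappa\delta\log(1/\delta)}$, which is larger for small $\delta$. Both effects are far smaller than the response of the remaining assets to the large positions. The proof makes this response cancel, since its law depends only on the Euclidean norm of those positions.

In this section, constants $C$ depend only on $\tau$, and $o(1)$ refers to $N\to\infty$ with all other parameters fixed. Unless a failure probability is given, random inequalities hold with probability tending to one.

\subsection{Preliminary estimates}

On a fixed subspace of dimension $d$, the singular values of $G\tr$ lie within $\sqrt d+x$ of $\sqrt p$, except with probability $2e^{-x^2/2}$ \cite{DS}. Let $\delta<1/4$ and $1\le L\le1/\delta$, and take a family of at most $e^{L\delta N}$ index sets $T$ with $|T|\le2\delta N$. A union bound shows that, except with probability $O(e^{-\delta N})$,
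\begin{gather}
\|G\|\le3\sqrt p,\qquad\|A\|\le C,\label{F1}\\
|\ip z{Az}|\le C\sqrt{L\delta}\,|z|^2\quad\text{for all $T$ in the family and all }z\in\R e+\R^T.\label{F2}
\end{gather}
Moreover, for each $\ep>0$ there is an $\eta>0$ such that, except with exponentially small probability,
\begin{equation}
|\ip z{Az'}|\le\ep\quad\text{whenever }|z-e|_1,|z'-e|_1\le\eta\text{ and }|z|,|z'|\le2\tau.\label{F3}
\end{equation}
Indeed, at most $\sqrt\eta N$ entries of $z-e$ exceed $\sqrt\eta$ in absolute value, and the others form a vector of norm $|\cdot|$ at most $\sqrt\eta$. So Eq.~(\ref{F3}) follows from Eqs.~(\ref{F1}) and (\ref{F2}) by polarization.

For $\mathcal E\subset\Sigma$, let $\mathcal E^+$ be the set of points of $\R_+^N$ within sup-distance $1/N$ of $\mathcal E$.

\begin{lemma}\label{l1}
Assume Eq.~(\ref{F1}). Then $Z(\mathcal E)\le e^{o(N)}\int_{\mathcal E^+}e^{\beta H}dw$. Next, let $\gamma$ and $|m_0-1|$ be small, and suppose that $||w|_1-m_0|\le\gamma$ and $0\le|w|^2-\tau|w|_1^2\le\gamma$ on a set $\mathcal B\subset\R_+^N$. Then
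\begin{equation}
\frac1N\log\int_{\mathcal B}e^{\beta H}dw\le\frac1N\log Z+(m_0-1)+C|\beta||m_0-1|+C(1+|\beta|)\gamma+o(1).
\end{equation}
\end{lemma}

\begin{proof}
Write $w=me+r(\omega-e)$ with $r>0$, $\ip\omega e=1$, and $|\omega|^2=\tau$. Then $dw=N\sqrt{\tau-1}\,r^{N-2}dm\,dr\,d\sigma(\omega)$ and $|H(w)-H(\omega)|\le CN(|m-1|+|r-1|)$. If $\omega\in\mathcal E$ and $1-N^{-2}\le r\le m\le1$, then $w\in\mathcal E^+$, which proves the first claim. On $\mathcal B$ we have $r^2=m^2+(|w|^2-\tau m^2)/(\tau-1)$, so $m\le r\le m+C\gamma$. Hence $\omega\in\Sigma$ and $\log r\le m_0-1+C\gamma$, which proves the second.
\end{proof}

Let $\tau>2$. Take $w_1$ within distance one of $\sqrt{N(\tau-2+\gamma/2)}$, and let the other coordinates have empirical moments $1+o(1)$ and $2+o(1)$. By the law of large numbers for exponential variables, this gives a set of volume $e^{N-o(N)}$. Lemma \ref{l1} at $\beta=0$, with $\gamma\to0$, gives $\sigma(\Sigma)\ge e^{N-o(N)}$, and so
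\begin{equation}
Z\ge e^{N(1-C|\beta|)-o(N)}.\label{Zlow}
\end{equation}
The density of $N$ independent standard exponential variables is $e^{-N+O(1)}$ on $\Sigma^+$. By Hoeffding's inequality, the part of $\Sigma^+$ where the empirical mean of a given bounded function deviates from its exponential mean has volume at most $e^{N(1-c)}$. Consequently, given $\ep>0$, for each large $K$ and then all small $\beta$,
\begin{equation}
\text{typically}\quad|Q_K-(\tau-2)|\le\ep.\label{bulk}
\end{equation}

\subsection{Splitting off a small set of assets}

Fix a small $\delta$, and let $n=\lceil\delta N\rceil+1$. For a set $T$ of size $n$, write $w=u+v$, with $v$ supported on $T$ and $u$ on its complement. Partition the plane into square cells $D$ of side $\delta$ and center $(m_D,s_D)$. Put
\[
\Omega=\{u\in\R_+^{T^c}:(|u|_1,|u|^2)\in D\},\qquad Q_D=\tau-s_D+\delta.
\]
We consider only cells that arise from the set $\mathcal E^+$ under study and have ${\rm vol}\,\Omega>0$. Their number is bounded in $N$, and $Q_D-2\delta\le|v|^2\le Q_D$ for the corresponding portfolios. For $y\in\R^p$ and a standard Gaussian vector $g\in\R^p$, define
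\begin{equation}
\Psi_T(y)=\frac1N\log\int_\Omega\exp\Big(\beta H(u)+\frac{\beta\,y\cdot G\tr u}{\sqrt p}\Big)du,\qquad\psi_T(Q)=E_g\Psi_T(\sqrt Q\,g).
\end{equation}
These functions depend on $D$ and on the rows outside $T$. The function $\Psi_T$ is convex, with gradient $\beta G\tr\bar u/(N\sqrt p)$, where $\bar u=\bar u(y)$ is the mean of $u$ under the normalized integrand. Under Eq.~(\ref{F1}), $\Psi_T$ is $C|\beta|/\sqrt N$-Lipschitz, and
\begin{equation}
0\le\psi_T'(Q)=\tfrac12E_g\Delta\Psi_T(\sqrt Q\,g)\le C\beta^2.\label{heat}
\end{equation}

Put $y_v=G\tr v/\sqrt N$, so that $H(u+v)=H(u)+y_v\cdot G\tr u/\sqrt p+H(v)$. The number of sets $T$ and the volume available to $v$ are both at most $e^{CN\delta\log(1/\delta)}$. Hence Lemma \ref{l1} gives
\begin{equation}
\frac1N\log Z(\mathcal E)\le\max_{T,D}\sup_{|v|^2\le Q_D}\Big[\Psi_T(y_v)+\frac\beta NH(v)\Big]+C\delta\log\frac1\delta,\label{up}
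\end{equation}
where the maximum is over the pairs $(T,D)$ assigned to the points of $\mathcal E^+$.

Conversely, let $v\in\R_+^T$ satisfy
\begin{equation}
|v|_1=m_0-m_D+o(1),\qquad|v|^2=\tau m_0^2-s_D+C_1\delta+o(1),\label{fit}
\end{equation}
where $m_0$ is near one and $C_1$ is a large constant. The set $\Omega+v+[0,\delta]^T$ then satisfies the hypothesis of Lemma \ref{l1} with $\gamma=C\delta$. Therefore
\begin{equation}
\frac1N\log Z\ge\Psi_T(y_v)+\frac\beta NH(v)-(m_0-1)-C|\beta||m_0-1|-C(1+|\beta|)\delta\log\frac1\delta.\label{low}
\end{equation}

\begin{lemma}\label{l2}
Fix $T$, $D$, and $Q,\Lambda,x>0$. Except with probability $e^{-Nx^2/2}$, every $v\in\R^T$ with $|v|^2\le Q$ and $\|G\tr\bar u(y_v)\|\le\Lambda\sqrt{Np}$ satisfies
\[
\Psi_T(y_v)\le\psi_T(Q)+|\beta|\Lambda\sqrt Q\,\big(\sqrt{n/N}+x\big).
\]
\end{lemma}

\begin{proof}
We use the Chevet--Gordon argument \cite{DS}. Condition on the rows outside $T$, and put $r=|\beta|\Lambda/\sqrt N$. Let $\tilde\Psi(y)=\sup_{\|z\|\le r}[z\cdot y-\Psi_T^*(z)]$, where $\Psi_T^*$ is the convex conjugate. Then $\tilde\Psi\le\Psi_T$, with equality at the points $y_v$ in question. By convexity, it suffices to bound $\tilde\Psi(\sqrt Q\,G\tr a)$ for unit vectors $a\in\R^T$. We have
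\[
\|a\otimes z-a'\otimes z'\|^2=\|z-z'\|^2+(z\cdot z')\|a-a'\|^2\le\|z-z'\|^2+r^2\|a-a'\|^2.
\]
By the Sudakov--Fernique inequality, the expected supremum over $a$ is at most $\psi_T(Q)+r\sqrt{Qn}$. The supremum is an $r\sqrt Q$-Lipschitz function of the rows in $T$, so Gaussian concentration completes the proof.
\end{proof}

We may always take $\Lambda=C$. The next lemma gives the sharp value for small $\beta$.

\begin{lemma}\label{l3}
Let $\tau>2$ and $\ep>0$. If $\beta$ and $\delta$ are small enough, we can discard a deterministic set of cells, whose total contribution is at most $e^{-cN}Z$, so that the following holds under Eqs.~(\ref{F1}) and (\ref{F3}). For all remaining cells, all $T$, and all $v\in\R^T$ with $|v|^2\le2\tau$,
\[
|\bar u(y_v)-e|_1\le\ep,\qquad\|G\tr\bar u(y_v)\|^2\le(\tau-1+\ep)Np.
\]
\end{lemma}

\begin{proof}
Fix a small $\eta$, and discard the cells with ${\rm vol}\,\Omega<e^{N(1-\eta)}$. They contribute at most $\exp N[1-\eta+C|\beta|+C\delta\log(1/\delta)]$, which is negligible by Eq.~(\ref{Zlow}).

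For a remaining cell, the exponent $\beta(H(u)+u\tr Av)$ is at most $C|\beta|N$ in absolute value, and $|u|_1\le1+2\delta$. So the law of $u$ has relative entropy at most $C\eta N$ with respect to independent standard exponentials. By superadditivity and Pinsker's inequality, its marginals are on average within $C\sqrt\eta$ of the exponential law in total variation.

Coupling and the Cauchy--Schwarz inequality give $|\bar u-e|_1\le C\eta^{1/4}$. The variance is lower semicontinuous in total variation, so the average variance of the coordinates is at least $1-\ep/4$ for small $\eta$. Thus $|\bar u|^2\le\tau-1+\ep/2$. Finally, $\|G\tr\bar u\|^2/(Np)=|\bar u|^2+\sqrt{N/p}\,\ip{\bar u}{A\bar u}$, and Eq.~(\ref{F3}) bounds the last term.
\end{proof}

\subsection{Proof of Theorem \ref{th1} and of the upper bound in Theorem \ref{th2}}

Let $\mathcal E=\{Q_t>\mu\}$ with $t$ large, and set $\delta=t^{-2}\log^2t$. For $w\in\mathcal E^+$, the set $\{i:w_i>t-1\}$ has at most $2\tau N/t^2$ elements. Complete it to a set $T$ of size $n$ by adding the smallest free indices. At most $e^{\delta N}$ sets $T$ arise in this way. The cells that occur have $Q_D\ge\mu-o(1)$ and $1-C\sqrt\delta\le m_D\le1+\delta$.

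As a function of the rows outside $T$, $\psi_T(Q_D)$ is $C|\beta|/\sqrt N$-Lipschitz on the convex set where their operator norm is at most $3\sqrt p$. Except with probability $O(e^{-2\delta N})$, it therefore lies within $C|\beta|\sqrt\delta$ of a number $\bar\psi_D$, which by symmetry does not depend on $T$. Equations (\ref{up}) and (\ref{F2}), with Lemma \ref{l2} at $x=2\sqrt\delta$, give
\begin{equation}
\frac1N\log Z(\mathcal E)\le\max_D\bar\psi_D+C|\beta|\sqrt\delta+C\delta\log\frac1\delta.\label{upA}
\end{equation}

We now fix $D$ and construct better portfolios. The selection step is like the greedy searches for large submatrices \cite{GL}. Let $0<\kappa\le\mu/2$, let $\theta>0$ be small, and choose a pool of indices, not containing $1$, made of $n-1$ blocks of size $\ell=\lfloor\theta/\delta\rfloor$. Let $\hat y\in\R^p$ be a unit vector that depends only on the rows outside the pool. In each block, find the row that maximizes ${\rm sgn}(\beta)\,x_i\cdot\hat y$ and move it to the first position, keeping the others in order. This permutation does not change $Z$, and we still call the matrix $G$. Let $T$ consist of $1$ and the first positions. Obtain $G'$ from $G$ by replacing the $\hat y$-component of each selected row by a new standard Gaussian variable. Primes will denote quantities computed from $G'$.

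In one block, the $\ell-1$ unselected projections have density $\ell U$ with respect to independent Gaussians, where $U$ is the Gaussian tail probability at their maximum. For independent Gaussians, $U$ has the ${\rm Beta}(1,\ell-1)$ law, so $E(\ell U)^2\le2$. Hence the density of $G'$ with respect to a standard Gaussian matrix has second moment at most $2^n$. By the Cauchy--Schwarz inequality, every event of Gaussian probability $O(e^{-\delta N})$ has vanishing probability for $G'$.

Put $m_0=m_D+\sqrt{\kappa\delta}$ and $Q=\tau m_0^2-s_D+C_1\delta$, so that $Q=Q_D+O(\sqrt\delta)$. Define $v_1=\sqrt{N(Q-\kappa)}$, and $v_i=\sqrt{\kappa/\delta}$ for the other $i\in T$. Then Eq.~(\ref{fit}) holds. For a standard Gaussian matrix, $y_v$ has the law of $|v|g$ and is independent of $\Psi_T$. So Gaussian concentration, Eqs.~(\ref{F2}) and (\ref{heat}), and the preceding paragraph give
\[
\Psi_T(y_v')+\frac\beta NH'(v)\ge\bar\psi_D-C(|\beta|+\beta^2)\sqrt\delta.
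\]
By the law of large numbers,
\[
y_v=y_v'+{\rm sgn}(\beta)\sqrt{N\kappa\delta}\,(a_\ell+o(1))\,\hat y,
\]
where $a_\ell$ is the expected maximum of $\ell$ standard Gaussians. Note that $a_\ell\sim2\sqrt{\log t}$ as $t\to\infty$. We bound the convex function $\Psi_T$ from below by its tangent at $y_v'$, and we expand $H(v)/N=(\|y_v\|^2-p|v|^2)/(2\sqrt{Np})$. Equation (\ref{low}) becomes
\begin{equation}
\frac1N\log Z\ge\bar\psi_D+\sqrt{\kappa\delta}\,(|\beta|a_\ell\Gamma-1)-C(|\beta|+\beta^2)\sqrt\delta-C(1+|\beta|)\delta\log\frac1\delta,\label{lowA}
\end{equation}
where
\[
\Gamma=\frac{\hat y\cdot G'^{\rm T}\bar w}{\sqrt{Np}},\qquad\bar w=\bar u(y_v')+v.
\]

For Theorem \ref{th1}, take $\kappa=\mu/2$, and let $\hat y$ point along the component of $x_1$ orthogonal to the other rows outside the pool. Then $\hat y\cdot x_1\ge(1-o(1))\sqrt{p-N}$, and $\sum_{\rm pool}(\hat y\cdot x_i')^2\le3\theta N$. Hence
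\[
\Gamma\ge\sqrt{(Q-\kappa)(1-1/\alpha)}-C\sqrt\theta-o(1).
\]
For small $\theta$, this is bounded below by a positive number that does not depend on $t$. Since $a_\ell\to\infty$, Eqs.~(\ref{upA}) and (\ref{lowA}) give $Z(\mathcal E)\le e^{-N\sqrt\delta}Z$ for large $t$. This proves Theorem \ref{th1}.

For Theorem \ref{th2}, take $t=t_q$ and $\mu>(q-1)_+$, and discard cells as in Lemma \ref{l3}. Define $a\in\R^N$ by $a_1=v_1$, $a_i=0$ in the pool, and $a_i=1$ elsewhere. Let $\hat y=G\tr a/\|G\tr a\|$. Since $G\tr a=G'^{\rm T}a$,
\[
\Gamma=\frac{\ip a{\bar w}+\sqrt{N/p}\,\ip a{A'\bar w}}{\big(|a|^2+\sqrt{N/p}\,\ip a{A'a}\big)^{1/2}}.
\]
Both $|a-e|_1$ and $|\bar w-e|_1$ are as small as we wish for small $\theta$ and $\beta$. By Eq.~(\ref{F3}), so are the terms containing $A'$. Also $|a|^2\le1+Q-\kappa$, and
\[
\ip a{\bar w}\ge1+Q-\kappa-\theta-|\bar w-e|_1-o(1).
\]
Because $1+\mu>q$, we can fix $\kappa$, $\theta$, and $c>0$ so that $\Gamma\ge(1+c)\sqrt q$ for all small $\beta$. As $\beta\to0$ we have $|\beta|a_\ell\to1/\sqrt q$. The gain in Eq.~(\ref{lowA}) is thus at least $c\sqrt{\kappa\delta}/2$, which exceeds all the error terms. So typically $Q_{t_q}\le\mu$. Together with Eq.~(\ref{bulk}), this proves the upper bound. \qed

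\subsection{Proof of the lower bound in Theorem \ref{th2}}

Let $q>\tau-1$, and choose $\rho\in(0,1)$ so small that
\begin{equation}
(1+2\rho)^2(1+\rho/2)(\tau-1+\rho)<q.\label{rho}
\end{equation}
We claim that there is a $K_0$ such that, for small $\beta\neq0$ and each $t\in[K_0,t_q]$, typically at most $\lceil\delta N\rceil$ positions lie in $(t,(1+\rho)t]$, where $\delta=t^{-2-\rho}$.

By Theorem \ref{th1}, it suffices to consider the set $\mathcal E$ where the claim fails and $w_1^2\le\delta N$. Let $T$ consist of $1$ and $n-1$ other indices of such positions. For large $t$, the cells that occur satisfy
\[
(t-1)\delta\le1-m_D\le3t\delta,\qquad t^2\delta/2\le Q_D\le(1+2\rho)^2t^2\delta.
\]
Discard cells as in Lemma \ref{l3}, and put $L=2+\log(1/\delta)$. There are at most $e^{(L-1)\delta N+o(N)}$ sets $T$. Apply Lemma \ref{l2} with $\Lambda^2=\tau-1+\rho$ and $x=\sqrt{2L\delta}$, and bound $H(v)$ by Eq.~(\ref{F2}). Equation (\ref{up}) bounds the logarithm of the remaining contribution, divided by $N$, by
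\begin{equation}
\max_{T,D}\psi_T(Q_D)+t\delta\Big[(1+2\rho)|\beta|\Lambda(1+\sqrt{2L})+C|\beta|\sqrt L\,t^{-\rho/2}\Big]+CL\delta.\label{upB}
\end{equation}

For each $D$, the set $T\ni1$ that maximizes $\psi_T(Q_D)$ is independent of $x_1$. Use this $T$ in Eq.~(\ref{low}), with $m_0=m_D$ and with $v$ supported on the index $1$. Equation (\ref{fit}) requires $|v|^2=Q_D+O(t\delta)$, which is positive for large $t$. By concentration, $\Psi_T(|v|x_1)=\psi_T(|v|^2)+o(1)$ and $H(v)=o(N)$. With Eq.~(\ref{heat}), we obtain
\begin{equation}
\frac1N\log Z\ge\max_{T,D}\psi_T(Q_D)+t\delta\,(1-C|\beta|)-CL\delta.\label{lowB}
\end{equation}
Since $t\le t_q$, we have $2L\beta^2\le(1+\rho/2)/q+4\beta^2$. By Eq.~(\ref{rho}), the bracket in Eq.~(\ref{upB}) is at most a constant smaller than one, once $K_0$ is large and $\beta$ is small. As $L/t$ is also small, Eqs.~(\ref{upB}) and (\ref{lowB}) prove the claim.

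For $K\ge K_0$, we sum the claim over the finitely many values $t=K(1+\rho)^j\le t_q$. This gives typically $Q_K-Q_{t_q}\le C_\rho K^{-\rho}$. Equation (\ref{bulk}), with $K$ large, completes the proof of Theorem \ref{th2}. \qed

\section{Variational analysis\label{sec4}}

The substitution $B\to-B$ allows us to take $\beta>0$ in the variational problem. For a normalized trial variable, $\tau-\chi(s)=EM_s^2$.

\subsection{Proof of Theorem \ref{th3}}

Let $\alpha=\infty$ for now. Fix a minimizer $(k,\lambda,\zeta)$, and let $w$ run through a normalized maximizing sequence of $V$. Since $V(w)\le\mathcal L(w)\le\phi$, the sequence also maximizes $\mathcal L$. We write $o_*(1)$ for errors that vanish along the sequence at fixed $\beta$. The symbols $o(\cdot)$ and $O(\cdot)$ now refer to the subsequent limit $\beta\to0$, and they are uniform in the choices made.

\emph{Step 1: a sum rule.} We have $\lambda\ge0$, since otherwise variables uniform on $[x,x+1]$, with $x\to\infty$, would make $\mathcal P$ infinite. The Gibbs variational principle gives
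\begin{equation}
h(w|\F_\tau)+\beta E[wB_\tau]\le1+\beta^3\tau+E\log\int_0^\infty e^{(\beta B_\tau-1)x-\beta^3x^2}dx\le1+\frac{\beta^2\tau}2+o(\beta^2).\label{gibbs}
\end{equation}
Here we bounded the logarithm by $-\log(1-\beta B_\tau)$ when $|\beta B_\tau|\le1/2$, and by $C\beta^{-3}(1+B_\tau^2)$ otherwise.

Next, test $\mathcal L$ on $w_0=(1+\beta B_\tau1\{|\beta B_\tau|\le1/2\})\,\xi$, where $\xi$ is a standard exponential variable independent of $\F_\tau$. This variable has mean $1$, variance $1+O(\beta^2)$, and conditional entropy $1-\beta^2\tau/2+o(\beta^2)$. Since $\int_0^\tau\zeta(s)(\tau-1-s)ds\ge-1/2$,
\[
\phi\ge\mathcal L(w_0)\ge1+\frac{\beta^2\tau}2-\frac{\beta^2}4+\lambda(\tau-2-o(1))-o(\beta^2).
\]
Compare this with Eqs.~(\ref{V}) and (\ref{gibbs}). Taking $q=\tau$ in Eq.~(\ref{V}) gives $\lambda=O(\beta^2)$ and $h(w|\F_\tau)\ge1-O(\beta)$. Taking $q=1$ gives
\begin{equation}
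\int_1^\tau(EM_s^2-s)\,ds\ge-\frac12-o(1).\label{sum}
\end{equation}
The conditional law of $w$ has expected relative entropy $1-h(w|\F_\tau)=O(\beta)$ with respect to the exponential law. As in Lemma \ref{l3}, it follows that
\begin{equation}
E|M_s-1|\le E|M_\tau-1|=o(1).\label{M1}
\end{equation}

\emph{Step 2: first variations.} Let $d=Y\varphi(w)$, where $Y\in[0,1]$ is $\F_\tau$-measurable and $\varphi(x)$ is $x$, $(x-t)_+$, or $1$. Replacing $w$ by $w-\theta d$ changes the conditional entropy by $E\log(1-\theta Y\varphi'(w))$. Hence $\mathcal L(w-\theta d)=\mathcal L(w)+\theta\mathcal D(d)+O(\theta^2)$, uniformly in $d$, where
\begin{equation}
\mathcal D(d)=kEd-E[Y\varphi'(w)]-\beta E[d\,B_\tau]+2\lambda E[wd]+\beta^2\int_0^\tau\zeta(r)E[(w-M_r)d]\,dr.
\end{equation}
For the first two choices of $\varphi$, small $\theta$ of either sign preserves nonnegativity, so $\mathcal D(d)=o_*(1)$. For $\varphi=1$, we may take $\theta<0$, so $\mathcal D(d)\ge-o_*(1)$. The choice $d=w$ gives $k=1+O(\beta)$.

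We shall also use the fact that, for $d\ge0$ and any centered Gaussian variable $X$ of variance $s$,
\begin{equation}
E[d\,X]\le Ed\,\sqrt{2s\log\big(Ed^2/(Ed)^2\big)}.\label{ent}
\end{equation}
This is the Gaussian entropy inequality, since tilting by $d$ has relative entropy at most $\log(Ed^2/(Ed)^2)$.

\emph{Step 3: the variable $M_s$ has no mass at intermediate scales.} Fix $s\in(0,\tau)$ and $q>s$. Choose $\rho>0$ with
\[
\sqrt{(1+\rho)s/q}+\sqrt{\rho\tau/(2q)}<1.
\]
We claim that, for $K$ large and $\beta$ small, eventually along the sequence,
\begin{equation}
P(M_s>t)\le t^{-2-\rho}\qquad(K\le t\le t_q).\label{tail}
\end{equation}
Let $\nu=\inf\{r:M_r>t\}$ and $\mathcal C=\{\nu\le s\}$, and suppose that $P(\mathcal C)>t^{-2-\rho}$. Take $d=w1_{\mathcal C}$. Then $Ed=E[M_\nu1_{\mathcal C}]\ge tP(\mathcal C)$. For each $r$, put $r'=\max\{r,\min(\nu,s)\}$. Since $\mathcal C\in\F_{r'}$,
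\[
E[(w-M_r)d]=E[(w-M_{r'})^21_{\mathcal C}]+E[(M_{r'}-M_r)M_{r'}1_{\mathcal C}].
\]
This is nonnegative, because on $\mathcal C$ either $r'=r$ or $M_{r'}\ge t\ge M_r$.

Apply Eq.~(\ref{ent}) to $B_s$ under $P$, and to $B_\tau-B_s$ under $P(\,\cdot\,|\mathcal C)$. The ratios inside the logarithm are at most $\tau t^{2+2\rho}$ and $\tau t^\rho$, respectively. Since $\beta^2\log t\le1/(4q)$,
\[
\mathcal D(d)\ge Ed\,\Big[k-\frac1t-\sqrt{(1+\rho)s/q}-\sqrt{\rho\tau/(2q)}-O(\beta)\Big]\ge c\,t_q^{-1-\rho}
\]
for some $c>0$. This contradicts $\mathcal D(d)=o_*(1)$ and proves Eq.~(\ref{tail}).

Write $\mathcal Q(q)=E[w^2;w>t_q]$. By Eq.~(\ref{M1}), $E[M_s^2;M_s\le K]\le1+o(1)$. By Eq.~(\ref{tail}), $E[M_s^2;K<M_s\le t_q]\le C_\rho K^{-\rho}$. For $q'>q$ we have $t_{q'}/t_q\to0$, so Jensen's inequality gives
\[
E[M_s^2;M_s>t_q]\le(1+o(1))E(M_s-t_{q'})_+^2\le\mathcal Q(q')+o(1).
\]
Since $K$ is arbitrary, we conclude that
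\begin{equation}
EM_s^2\le1+\mathcal Q(q')+o(1)\qquad\text{for every }q'>s.\label{MQ}
\end{equation}

\emph{Step 4: the profile.} Proposition \ref{pr} transfers bounds between $Q_{t_q}$ and $\mathcal Q(q)$ in both directions, with an arbitrarily small change in $q$. To see this, apply it to $\pm f$, where $f$ is Lipschitz and $x^21\{x\le t_{q'}\}\le f(x)\le x^21\{x\le t_q\}$ with $q'>q$.

Theorem \ref{th2} thus gives $\mathcal Q(q)\le\bar Q(q)+o(1)$. By Eq.~(\ref{MQ}), $EM_s^2\le\min(s,\tau-1)+o(1)$ for $1\le s<\tau$. But
\[
\int_1^\tau(\min(s,\tau-1)-s)\,ds=-\frac12,
\]
so Eq.~(\ref{sum}) leaves no room for a strict inequality. As $EM_s^2$ is bounded and monotone in $s$, we get $EM_s^2=\min(s,\tau-1)+o(1)$ for $1<s<\tau$. Now Eq.~(\ref{MQ}) yields $\mathcal Q(q)=\bar Q(q)+o(1)$.

Transferring this back proves (a) for $\alpha=\infty$. By Eq.~(\ref{lind}) of the Appendix, the positive gap between $N^{-1}\log Z$ and $N^{-1}\log Z(\mathcal E)$, for the exceptional set $\mathcal E$, persists for all large finite $\alpha$.

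\emph{Step 5: the order parameter.} Let $1<q<\tau-1$ and $I(q)=2\lambda+\beta^2\int_0^q\zeta(r)dr$. Take $d=1_{\mathcal C}$ with $\mathcal C=\{\beta B_q>1+\ep\}$. Then $E[(w-M_r)d]=0$ for $r\ge q$, so
\[
-o_*(1)\le\mathcal D(d)\le(k-1-\ep)P(\mathcal C)+I(q)\sqrt{\tau P(\mathcal C)}.
\]
For small $\beta$ this gives $I(q)\ge(\ep/2)\sqrt{P(\mathcal C)/\tau}$. Letting $\beta\to0$ and then $\ep\to0$, we find $\liminf\beta^2\log I(q)\ge-1/(4q)$.

For the reverse bound, let $q<q'<\tau-1$, $t=t_{q'}$, and $d=(w-t)_+$. We have $P(w>t)\le\tau/t^2$ and $Ed\le\tau/t$, so $\beta E[d\,B_\tau]\le C/t$ by Eq.~(\ref{ent}). Since $d$ is an increasing function of $w$, $E[(w-M_r)d]\ge0$ for every $r$. By Step 4, $Ed^2=q'-1+o(1)$, and $E(M_r-1)^2\le q-1+o(1)$ for $r\le q$. For such $r$,
\[
E[wd]\ge E[(w-M_r)d]\ge Ed^2-Ed-\sqrt{E(M_r-1)^2\,Ed^2}\ge c>0.
\]
Hence $\mathcal D(d)=o_*(1)$ implies $cI(q)\le C/t_{q'}$. Letting $q'\downarrow q$, we obtain $\beta^2\log I(q)\to-1/(4q)$. Finally, $I(q)-I(q-\ep)\le\beta^2\ep\,\zeta(q)\le I(q+\ep)$ by monotonicity, which proves Eq.~(\ref{zeta}). \qed

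\subsection{Proof of Theorem \ref{th4}}

For $q\in[1,\tau]$, $\lambda>0$, and a standard Gaussian variable $z$, put
\begin{equation}
R_q(k,\lambda)=E\log\int_0^\infty e^{(\beta\sqrt q\,z-k)x-\lambda x^2}dx+k+\lambda\tau.
\end{equation}
Solving Eq.~(\ref{pde}) by the Cole--Hopf transformation gives $\mathcal P(k,\lambda,1_{[q,\tau]})=R_q+\beta^2(\tau-q)^2/4$.

Run $B$ up to time $q$, set $z=B_q/\sqrt q$, and sample $w$ from the normalized integrand. For $s>q$, let the filtration also observe $Y_s=\beta w(s-q)+W_{s-q}$, where $W$ is an independent Brownian motion. Continue $B$ as the innovation process, $dB_s=dY_s-\beta M_s\,ds$. On $[q,\tau]$ the filtering equation is $dM_s=\beta\Var(w|\F_s)\,dB_s$. We also have
\[
E[w(B_\tau-B_q)]=\beta\int_q^\tau\chi(s)\,ds,\qquad h(w|\F_\tau)=h(w|\F_q)-\frac{\beta^2}2\int_q^\tau\chi(s)\,ds,
\]
the second identity being Duncan's formula \cite{Duncan}. Substitution in Eq.~(\ref{L}) shows that $\mathcal L(w)=\mathcal P(k,\lambda,1_{[q,\tau]})$.

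Suppose that $w$ is normalized, that $EM_q^2=q$, and that
\begin{equation}
\beta^2E[\Var(w|\F_s)^2]\le1\qquad(q\le s\le\tau).\label{AT}
\end{equation}
The filtering equation gives $EM_s^2\le s$ for $s\ge q$. On $[0,q]$, the function $EM_s^2$ is convex by its Hermite expansion, and its left derivative at $q$ is $\beta^2E[\Var(w|\F_q)^2]\le1$. So $EM_s^2\ge s$ there. The minimum in Eq.~(\ref{V}) is therefore attained at $q$. Thus $V(w)=\mathcal P(k,\lambda,1_{[q,\tau]})$, and the system is replica symmetric.

It remains to find such parameters. The function $R_q$ is strictly convex, and $w$ is normalized at its critical point. In both cases below, this point exists for all $q\in[1,\tau]$ and is continuous in $q$. The map $q\mapsto EM_q^2$ takes values in $[1,\tau]$, so it has a fixed point. By the Brascamp--Lieb inequality, $\Var(w|\F_s)\le1/(2\lambda)$ for $s\ge q$.

Let $1<\tau<2$. Gaussian laws restricted to $\R_+$ with mean one attain every second moment in $(1,2)$, so at $\beta=0$ there is a critical point with $\lambda>0$. It persists for small $\beta$, uniformly in $q$, and Eq.~(\ref{AT}) holds once $\beta\le2\lambda$.

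Let $1<\tau<\pi$, and write $k=\beta a$ and $2\lambda=\beta l$. As $\beta\to\infty$, $R_q/\beta$ converges locally uniformly to the strictly convex function
\[
\frac{E(\sqrt q\,z-a)_+^2}{2l}+a+\frac{l\tau}2.
\]
With $b=a/\sqrt q$, its critical point solves $l=\sqrt q\,E(z-b)_+$ and $E(z-b)_+^2/(E(z-b)_+)^2=\tau$. The last ratio tends to $1$ as $b\to-\infty$ and equals $\pi$ at $b=0$, so there is a solution with $b<0$. The critical point of $R_q$ therefore exists for large $\beta$ and converges to this one, uniformly in $q$. At the fixed point, $\tau-q=\chi(q)=O(1/\beta)$.

On the event $z\le b-\ep$ we have $E[w^2|z]=O(\beta^{-2})$, so this event contributes $O(1/\beta)$ to Eq.~(\ref{AT}). On its complement we use the Brascamp--Lieb bound. As $\beta\to\infty$ and then $\ep\to0$, the left side of Eq.~(\ref{AT}) is thus bounded, uniformly in $s$, by
\[
\frac{P(z>b)}{E(z-b)_+^2}=\frac{P(z>b)}{P(z>b)-bE(z-b)_+}<1.
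\]
This completes the proof. \qed

\section{Conclusion and Future work\label{sec5}}

We have described typical long-only portfolios of prescribed concentration in a Gaussian market. For every scenario ratio above one, the condensate predicted by the annealed system is absent at every $\beta\ne0$. We also found, on the logarithmic scale and as $\beta\to0$, how many assets replace it. In the many-scenario limit, the large positions form a hierarchy in which positions of size $\exp[1/(4q\beta^2)]$ correspond to replica symmetry breaking at overlap $q$.

Several questions remain. At a fixed finite $\alpha$, we have not proved the lower bound on $Q_{t_q}$ for $1<q<\tau-1$, nor the statements about replica symmetry. The missing tool is a variational formula like Proposition \ref{pr}; a formula was recently obtained for the related Hopfield model with Ising spins \cite{Hopfield}. We have also not shown that the support of $d\zeta$ contains an interval at fixed $\beta$. Correlated and non-Gaussian returns are further natural cases to examine.

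\appendix
\section{The variational formula}

Here we prove Proposition \ref{pr}.

\emph{Reduction to a Gaussian field.} Let $\tilde H$ be the centered Gaussian field with covariance $N\ip w{w'}^2/2$, and let $\nu$ be a nonzero deterministic finite measure on $\{|w|^2\le2\tau\}$. If $\beta^2N/p$ is small, then
\begin{equation}
\frac1N\Big|E\log\int e^{\beta H}d\nu-E\log\int e^{\beta\tilde H}d\nu\Big|\le C|\beta|^3\sqrt{N/p}.\label{lind}
\end{equation}
To see this, write $\beta H$ as a sum of $p$ independent centered terms $Y(w)$, one for each scenario. Replace them one at a time by Gaussian fields with the same covariance. Let $[\,\cdot\,]$ denote the Gibbs average without the term being replaced. The first two derivatives of $\log[e^{\theta Y}]$ at $\theta=0$ have matching expectations. For $0\le\theta\le1$, the third derivative is at most $8[|Y|^3e^{|Y|}][e^{|Y|}]$ in absolute value, and this has expectation at most $C|\beta|^3(N/p)^{3/2}$. Summation gives Eq.~(\ref{lind}). Both logarithms have variance $O(N)$ by the Gaussian Poincar\'e inequality.

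\emph{Bounded positions.} Fix $K>\tau$ and a bounded Lipschitz function $f$, and write $\bar f=N^{-1}\sum_if(w_i)$. Let $\Phi$ solve
\begin{equation}
\partial_s\Phi+\frac{\beta^2}2\big(\partial_x^2\Phi+\zeta(s)(\partial_x\Phi)^2\big)=0,\qquad\Phi(\tau,x)=\log\int_0^Ke^{xw+f(w)-\lambda'w^2}dw.\label{pde}
\end{equation}
Panchenko's formula with constrained self-overlap \cite{Panchenko} states that
\begin{equation}
\lim_{\mu\to0}\lim_{N\to\infty}\frac1NE\log\int_{[0,K]^N\cap\{||w|^2-\tau|\le\mu\}}e^{\beta\tilde H+N\bar f-kN|w|_1}dw=\inf_{\lambda',\zeta}\Big\{\Phi(0,-k)+\lambda'\tau-\frac{\beta^2}2\int_0^\tau s\zeta(s)\,ds\Big\}.\label{pan}
\end{equation}
Here and below, an inner limit may be read as either $\limsup$ or $\liminf$. It\^o's formula gives the representation of Auffinger and Chen \cite{AC},
\[
\Phi(0,-k)=\max_uE\Big[\Phi\Big(\tau,\ \beta B_\tau-k+\beta^2\int_0^\tau\zeta(s)u_s\,ds\Big)-\frac{\beta^2}2\int_0^\tau\zeta(s)u_s^2\,ds\Big],
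\]
where $u$ ranges over bounded progressively measurable processes. We express $\Phi(\tau,\cdot)$ by the Gibbs variational principle, as a supremum over the conditional law of $w\in[0,K]$ given $\F_\tau$. For a given $w$, the best choice of $u_s$ is $M_s$. With $\lambda'=\lambda+(\beta^2/2)\int_0^\tau\zeta(s)ds$, the expression in braces in Eq.~(\ref{pan}) therefore equals $\mathcal P_K^f-k$, where
\[
\mathcal P_K^f(k,\lambda,\zeta)=\sup_{w\le K}\,[\mathcal L(w)+Ef(w)].
\]
The point $(1,\tau)$ is interior to the set of moment pairs of trial variables bounded by $K$. Hence the continuous function $\mathcal P_K^f$ has compact sublevel sets, when $\zeta$ is given the $L^1$ topology. Let $\phi_K(f)$ be its minimum.

Call the quantity in Eq.~(\ref{pan}) $F(k)$. It is convex, as the left side shows. It is semiconcave, as the right side shows, because $0\le\partial_x^2\Phi\le K^2$. Thus $F$ is differentiable, and $F'(k)=-1$ where $F(k)+k$ is minimal. At this $k$, Chernoff's bound shows that the integral is dominated by $|w|_1$ near one. With $\mathcal B_{K,\mu}=\{w\in[0,K]^N:||w|_1-1|\le\mu,\ ||w|^2-\tau|\le\mu\}$, Eq.~(\ref{lind}) now gives, for $\alpha=\infty$,
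\begin{equation}
\lim_{\mu\to0}\lim_{N\to\infty}\frac1NE\log\int_{\mathcal B_{K,\mu}}e^{\beta H+N\bar f}dw=\phi_K(f).\label{box}
\end{equation}

Every term of $\mathcal L$ is affine when trial variables are mixed by an $\F_0$-measurable coin. Fan's minimax theorem \cite{Fan} therefore allows us to exchange $\min_\zeta$ and $\sup_w$. The supremum of $V+Ef$ over $w\le K$ with two prescribed moments is a concave function of those moments, and it has a supergradient at the interior point $(1,\tau)$. Hence $\phi_K(f)$ is the supremum of $V+Ef$ over normalized $w\le K$.

Let $\phi(f)$ be the same supremum without the bound on $w$, and define $\mathcal P^f$ likewise. Replacing $w$ on $\{w>K-1\}$ by an independent uniform variable on $[K-1,K]$ shows that $\mathcal P_K^f\uparrow\mathcal P^f$. Indeed, the replacement converges in $L^2$, and the entropy lost is at most $P(w>K-1)(1+\log E[w\,|\,w>K-1])$, which tends to zero. By compactness, $\mathcal P^f$ attains its minimum and $\phi_K(f)\uparrow\min\mathcal P^f$. Since $\phi_K(f)\le\phi(f)\le\min\mathcal P^f$, we conclude that $\phi(f)=\min\mathcal P^f$.

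\emph{Removing the bound.} Let $Z_f(\mathcal E)=\int_{\mathcal E}e^{\beta H+N\bar f}d\sigma$. We write $o_\mu(1)$ for errors that vanish as $\mu\to0$, uniformly in $K$. Translate $\mathcal B_{K,\mu}$ by adding $4\tau$ to $\lfloor\sqrt\mu N\rfloor$ fixed coordinates. This moves each point by at most $C\mu^{1/4}$ in the norm $|\cdot|$. For small $\mu$, the image satisfies $0\le|w|^2-\tau|w|_1^2\le C\mu^{1/4}$. The change of variables in Lemma \ref{l1} then gives
\begin{equation}
\int_{\mathcal B_{K,\mu}}e^{\beta H+N\bar f}dw\le e^{No_\mu(1)}\,Z_f(\max_iw_i\le2K+8\tau).\label{shift}
\end{equation}
By Eq.~(\ref{box}), it follows that $N^{-1}\log Z_f\ge\phi(f)-o(1)$ in probability. By Lemma \ref{l1} and Eq.~(\ref{box}), the right side of Eq.~(\ref{shift}) is also at most $e^{N(\phi(f)+o_\mu(1))}$.

On $\{Q_K\le\mu\}^+$, at most $\mu N$ coordinates exceed $K+1$. Replacing them by values in $[0,1]$ moves $w$ by at most $C\sqrt\mu$, leads into $\mathcal B_{K+1,C\mu}$, and costs a volume factor of at most $e^{CN\mu\log(1/\mu)}$. Therefore
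\begin{equation}
Z_f(Q_K\le\mu)\le e^{N(\phi(f)+o_\mu(1))}.\label{trunc}
\end{equation}
For each $\mu$, Theorem \ref{th1} provides a $K$ such that typically $Q_K\le\mu$. Taking $f=0$ proves that $N^{-1}\log Z\to\phi$.

Finally, assume (i). For small $\gamma>0$ we have $Z_{\gamma f}\le2Ze^{\gamma N(a+\ep)}$. Hence $\phi(\gamma f)\le\phi+\gamma(a+\ep)$, which gives (ii). Conversely, (ii) implies that $\phi(\gamma f)\le\phi+\gamma(a+\ep/2)$ for some $\gamma>0$. By Eq.~(\ref{trunc}),
\[
Z(\bar f>a+\ep,\ Q_K\le\mu)\le e^{N(\phi-\gamma\ep/2+o_\mu(1))}.
\]
Choosing $\mu$ small and then $K$ from Theorem \ref{th1} gives (i). \qed

\end{document}
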